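\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathsf{Pr}}
\DeclareMathOperator{\tr}{tr}

\title{On an Elementary Proof of Concentration\\ for Random Matrix Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent $d\times d$ complex random matrices with common mean $\mu$ and norm at most $L$. Kathuria, Mukherjee and Srivastava, and independently Huang, Niles-Weed, Tropp and Ward, proved a subgaussian tail bound, with a prefactor linear in $d$, for the product
\[
\prod_{i=1}^n\Big(I+\frac{X_i}{n}\Big).
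\]
The first proof depends on the matrix Freedman inequality and the second on the uniform smoothness of Schatten norms. We give a one-page proof that needs neither, and that uses no martingale and no earlier concentration inequality. We multiply out a trace moment of the centered product and discard the terms in which some $X_i$ occurs exactly once. The binomial theorem bounds the rest.
\end{abstract}

\section{Setup}

Throughout, $X_1,\ldots,X_n\in\C^{d\times d}$ are independent, with $\E[X_i]=\mu$ and $\|X_i\|\leq L$ almost surely, where $L>0$ and $\|\cdot\|$ is the operator norm. They need not be identically distributed. Just as their average approximates $\mu$, the ordered product
\[
f=f(X_1,\ldots,X_n)=\Big(I+\frac{X_1}{n}\Big)\cdots\Big(I+\frac{X_n}{n}\Big)
\]
approximates $e^\mu$ when $n$ is large \cite{EH18}. The deterministic part of the error is a matter of calculus. We include the estimate, which is \cite[Lemma 2]{HW20}, with its proof.

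\begin{lemma}\label{lem:mean}
$\|\E f-e^\mu\|\leq L^2e^L/(2n)$.
\end{lemma}

\begin{proof}
Independence gives $\E f=(I+\mu/n)^n$. The Taylor coefficients of $e^x-(1+x/n)^n$ are nonnegative, because $\binom nk n^{-k}\leq 1/k!$. Using $\|\mu\|\leq L$, and then $\log(1+x)\geq x-x^2/2$ for $x\geq0$, we get
\[
\|e^\mu-\E f\|\leq e^L-\Big(1+\frac Ln\Big)^n\leq e^L\big(1-e^{-L^2/(2n)}\big)\leq\frac{L^2e^L}{2n}.\qedhere
\]
\end{proof}

Henriksen and Ward \cite{HW20} bounded the random part of the error by combining the matrix Bernstein inequality with Baranyai's theorem. Their bound contains extra powers of $\log n$, which the following theorem removed.

\begin{theorem}[\cite{KMS20}]\label{thm:kms}
There is an absolute constant $c>0$ such that, for i.i.d.\ $X_i$ and $0\leq t\leq Le^L\sqrt{(\log d)/n}$,
\begin{equation}\label{eq:tail}
\Prob\big[\|f-e^\mu\|\geq t\big]\leq 2d\exp\Big(-\frac{cnt^2}{L^2e^{2L}}\Big).
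\end{equation}
\end{theorem}

The proof in \cite{KMS20} applies the matrix Freedman inequality to the Doob martingale of $f$. That inequality is derived in \cite{Tro11} from Lieb's concavity theorem. The independent proof in \cite{HNTW22} starts from the uniform smoothness of Schatten norms \cite{TJ74,BCL94}, converts it into an inequality for conditionally centered random matrices, and iterates over the factors. Thus both proofs import a substantial theorem of matrix analysis. The only matrix inequalities we need, apart from the basic properties of the operator norm, are
\begin{equation}\label{eq:facts}
|\tr A|\leq d\,\|A\|\qquad\text{and}\qquad \|A\|^q\leq\tr\big[(AA^*)^{q/2}\big]\quad(q=2,4,6,\ldots).
\end{equation}
The first holds because each diagonal entry has modulus at most $\|A\|$. The second holds because the trace is the sum of the $q$th powers of the singular values. From these we obtain Theorem~\ref{thm:kms} with no restriction on $t$.

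\begin{theorem}\label{thm:main}
Inequality \eqref{eq:tail} holds for all $t\geq0$, with $c=(\log 2)/200$. Consequently, for each $\delta\in(0,1)$, the bound
\[
\|f-e^\mu\|\leq 17\,Le^L\sqrt{\frac{\log(2d/\delta)}{n}}
\]
fails with probability less than $\delta$.
\end{theorem}

In \cite{KMS20} the second bound is written with $\log(d/\delta)$ and an unspecified constant. That form follows from ours, since $\log(2d/\delta)\leq2\log(d/\delta)$ unless $d=1$ and $\delta>1/2$. In this exceptional case the $2$ cannot be omitted: the constant scalars $X_i=L$ have a fixed positive error, while $\log(1/\delta)\to0$ as $\delta\to1$.

\begin{remark}[Related Work]
The ingredients of our proof are classical. Multiplying out $f$ is also the first step of \cite{HW20}, where each degree is then estimated separately. The centered expansion used below is the Hoeffding decomposition, whose orthogonality Lunde, Sarkar and Ward \cite{LSW21} exploit for the product in Oja's algorithm. Discarding the terms of a trace moment in which a variable occurs only once goes back to Wigner \cite{Wig55}. Inflating the weights in a sum and then enlarging the sum until it factors is known as Rankin's trick, and Lata{\l}a \cite{Lat97} bounds moments of scalar sums by products in a similar spirit. Our contribution is to observe that together these handle all degrees of the matrix product at once. We are not aware of an earlier proof along these lines.
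\end{remark}

\section{Matrix Concentration via Trace Moments}

Let $b>0$ be an almost sure bound on every $\|X_i-\mu\|$; one can always take $b=2L$. Split each factor of $f$ as
\[
I+\frac{X_i}{n}=\Big(I+\frac{\mu}{n}\Big)+\frac{X_i-\mu}{n}.
\]
For $S\subseteq[n]=\{1,\ldots,n\}$, let $W_S$ be the ordered product of $n$ matrices whose $i$th factor is $(X_i-\mu)/n$ if $i\in S$, and $I+\mu/n$ otherwise. Then $f=\sum_SW_S$ and $W_\emptyset=\E f$. Since $\|I+\mu/n\|\leq e^{\|\mu\|/n}$, we have
\begin{equation}\label{eq:expand}
f-\E f=\sum_{S\neq\emptyset}W_S,\qquad \|W_S\|\leq e^{\|\mu\|}\Big(\frac bn\Big)^{|S|}.
\end{equation}

\begin{lemma}\label{lem:moment}
Let $q\geq2$ be an even integer such that $\rho:=b\sqrt{q/n}\leq1$. Then
\[
\E\|f-\E f\|^q\leq d\,\big(e\rho\,e^{\|\mu\|}\big)^q.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:facts} and \eqref{eq:expand},
\[
\E\|f-\E f\|^q\leq\sum_{S_1,\ldots,S_q\neq\emptyset}\E\tr\big[W_{S_1}W_{S_2}^*\cdots W_{S_{q-1}}W_{S_q}^*\big].
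\]
Call a tuple $(S_1,\ldots,S_q)$ of possibly empty subsets of $[n]$ \emph{good} if no index lies in exactly one of them. Only good tuples contribute. Indeed, if $i$ lies in exactly one $S_j$, then the product inside the trace has a single factor equal to $(X_i-\mu)/n$ or its adjoint, and no other factor involves $X_i$. Integrating over $X_i$ first gives zero.

Put $\lambda=1/\sqrt{nq}$, so that $b/n=\rho\lambda$. For nonempty $S$ we have $\rho^{|S|}\leq\rho$, and so \eqref{eq:expand} gives $\|W_S\|\leq\rho\,e^{\|\mu\|}\lambda^{|S|}$. Bounding each trace by $d$ times the product of the norms, we obtain
\[
\E\|f-\E f\|^q\leq d\,\big(\rho\,e^{\|\mu\|}\big)^q\sum_{(S_1,\ldots,S_q)\text{ good}}\lambda^{|S_1|+\cdots+|S_q|}.
\]
The last sum also includes the good tuples with empty sets, which only add positive terms.

This sum factors over the indices. Choosing a tuple is the same as choosing, for each $i\in[n]$, the set $T_i=\{j:i\in S_j\}\subseteq[q]$. The tuple is good exactly when no $T_i$ has size one, and $\sum_j|S_j|=\sum_i|T_i|$. The sum therefore equals
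\[
\Big(\sum_{T\subseteq[q],\ |T|\neq1}\lambda^{|T|}\Big)^n
=\big((1+\lambda)^q-q\lambda\big)^n
\leq\big(e^{q\lambda}-q\lambda\big)^n
\leq e^{nq^2\lambda^2}=e^q.
\]
Here we used $e^x-x\leq e^{x^2}$, which is clear for $x\geq1$ and follows from $e^x\leq1+x+x^2$ for $0\leq x\leq1$.
\end{proof}

It remains to apply Markov's inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $u=nt^2/(200L^2e^{2L})$, so that the right side of \eqref{eq:tail} is $2d\,2^{-u}$. We may assume $u\geq1$, as otherwise this exceeds $1$. We may also assume $t\leq2e^L$, because $f$ and $e^\mu$ both have norm at most $e^L$. Take $b=2L$ and $q=2\lfloor u\rfloor$. Then
\[
\rho=2L\sqrt{\frac qn}\leq\frac{t}{5e^L}\leq1,
\]
and Lemma~\ref{lem:mean} gives $\|\E f-e^\mu\|\leq\rho^2e^L\leq\rho e^L\leq t/5$. By Markov's inequality and Lemma~\ref{lem:moment},
\[
\Prob\big[\|f-e^\mu\|\geq t\big]
\leq\Prob\Big[\|f-\E f\|\geq\frac{4t}{5}\Big]
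\leq d\,\Big(\frac{e\rho\,e^L}{4t/5}\Big)^q
\leq d\,\Big(\frac e4\Big)^{q}.
\]
Since $e^2<8$, this is at most $d\,2^{-\lfloor u\rfloor}\leq2d\,2^{-u}$, which proves \eqref{eq:tail}. The second assertion follows because $17^2c>1$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:moment} does not involve $L$, so it also yields the refined concentration bound of \cite[Theorem I]{HNTW22}, with a worse constant in the exponent. For $0\leq s\leq4$, put $u=ns^2/(32b^2)$. If $u\geq1$, the choice $q=2\lfloor u\rfloor$ gives $\rho\leq s/4\leq1$, and Markov's inequality gives
\[
\Prob\big[\|f-\E f\|\geq s\,e^{\|\mu\|}\big]\leq d\,(e/4)^q\leq2d\cdot2^{-ns^2/(32b^2)}.
\]
If $u<1$, the final bound is trivial.
\end{remark}

\section{Lower Bound}

This section is not needed for the proof above. It shows that the enlargement of the sum in Lemma~\ref{lem:moment} costs only a constant factor after taking $q$th roots. Let $d=1$ and $X_i=\mu+b\varepsilon_i$, where $\mu\geq0$ and the $\varepsilon_i$ are independent uniform signs. The case $\mu=b$ is the example considered in \cite{KMS20}.

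Every term $\E[W_{S_1}\cdots W_{S_q}]$ in the expansion of $\E|f-\E f|^q$ is now nonnegative. For $q=2p\leq2n$, keep only the tuples of one-element sets in which $p$ distinct indices occur twice each. Their number is
\[
\binom np\frac{q!}{2^p}\geq\Big(\frac{n}{2p}\Big)^p\Big(\frac qe\Big)^q=\Big(\frac{\sqrt{nq}}{e}\Big)^q,
\]
and each contributes $\big((1+\mu/n)^{n-1}b/n\big)^q$. With $\rho=b\sqrt{q/n}$ as before, it follows that
\[
\big(\E|f-\E f|^q\big)^{1/q}\geq\frac{\rho}{e}\Big(1+\frac\mu n\Big)^{n-1}.
\]
When $\rho\leq1$, Lemma~\ref{lem:moment} bounds the same quantity above by $e\rho\,e^\mu$. For fixed $\mu$, the ratio of the two bounds tends to $e^2$ as $n\to\infty$.

\end{document}
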